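\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\diam}{diam}

\title{A sharp universal approximation theorem for BelNet:\\ admissible sensors and the minimal latent dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the universal approximation theorem of Zhang, Leung and Schaeffer \cite{ZLS} for the discretization-invariant operator network BelNet. Their theorem holds on a set of sensor layouts that is produced by its proof. We let the set of layouts be prescribed, give a necessary and sufficient condition for an error tolerance to be attainable on it, and compute the best uniform error exactly. For $N$ sensors in $\R^d$, every attainable tolerance is met with $(d+2)N-1$ latent coordinates, whatever the operator and the accuracy. For each $d\ge2$ this number is optimal for infinitely many $N$. More generally, if $N$ sensors move in disjoint regions with $m$ degrees of freedom in total, the latent dimension needed in the worst case lies between $2N+m-6\log_2(m+N)$ and $2N+m-1$. We determine it exactly when $\min(m,N)\le8$. The lower bounds hold at any width and depth. The proofs connect the projection net with nonsingular bilinear maps.
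\end{abstract}

\section{Introduction}

An operator network approximates a map between function spaces from finitely many values of the input function. Chen and Chen \cite{CC} proved that shallow networks of this kind approximate every continuous operator on a compact set, and their architecture is the basis of DeepONet \cite{Lu,LMK}. The theorem has since been extended to general encoders and input spaces \cite{GF,Ism} and made quantitative in terms of widths \cite{LS}. In these results all inputs are measured in the same way.

Several architectures let the sensors change from one input to the next. Neural operators converge as the mesh is refined \cite{Kov}. VIDON \cite{VIDON} and SetONet \cite{SetONet} treat the samples as a set, and \cite{VIDON} contains error bounds for random sensors. More recently, samples have been represented by measures on the graph of the input, which leads to a universality theorem for transformers \cite{Fur} and a representation theorem for maps that are stable under changes of discretization \cite{Mis}. To our knowledge, none of these works determines the best error on a prescribed set of sensor layouts, or the latent dimension needed to reach it.

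BelNet \cite{BelNet,ZLS} multiplies the $N$ samples by a $C\times N$ matrix that is computed from the sensor locations. The rest of the network sees only the resulting $C$ numbers. The main theorem of \cite{ZLS} states that for each $\epsilon>0$ there are $N$, $C$, a set $K_y$ of layouts and a BelNet whose error on $K_y$ is below $\epsilon$. The set $K_y$ is defined by the invertibility of an auxiliary matrix together with a norm bound, and the example given of a member is a fixed net repeated several times. The theorem therefore does not say whether a given family of layouts can be used. It also gives no bound on $C$.

In this work we address both questions. The proof in \cite{ZLS} transfers the samples to a fixed grid, which loses information. We instead use a nonsingular bilinear map to store the samples and their locations in one vector that is linear in the samples. Conversely, we construct an operator whose approximation forces the projection net to produce the topological analogue of such a map.

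Our arguments draw on several earlier ideas. The benchmark for the error is the radius of information from optimal recovery \cite{MR}. Nonsingular bilinear maps, and vector bundles over projective spaces, were used to construct and obstruct families of skew subspaces by Ghomi and Tabachnikov \cite{GT} and by Ovsienko and Tabachnikov \cite{OT}. Lemmata~\ref{lem:encode} and~\ref{lem:top} adapt those ideas. The estimates for such maps go back to Hopf \cite{Hopf}, Astey \cite{Astey} and Davis \cite{Davis}. The closest result on latent dimension that we know concerns Deep Sets on $n$ points of $\R^d$: Syed, Nambiar and Siegel \cite{SNS} prove the lower bound $d(n-1)$ by a Borsuk--Ulam argument and compare it with the upper bound $2nd+1$. Immersions of projective spaces also appear in the work of Chu and Weinkove \cite{CW} on the minimal width of feedforward networks.

\subsection{Contributions}
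\begin{enumerate}
\item For every compact set of layouts we characterize the tolerances that BelNet can meet (Theorem~\ref{thm:main}) and find its best uniform error (Corollary~\ref{cor:exact}). In particular, $K_y$ can be replaced by the set of all sufficiently dense layouts (Corollary~\ref{cor:fill}).
\item For sensors in $\R^d$, latent dimension $(d+2)N-1$ always suffices. For the usual activations the projection net is explicit and does not depend on the operator or the accuracy.
\item We prove a lower bound on the latent dimension that matches up to an additive logarithm in all cases, and matches exactly in infinitely many (Theorem~\ref{thm:latent}).
\end{enumerate}

Section~\ref{sec:prelim} recalls the architecture and the facts we need from topology. Section~\ref{sec:main} contains the two theorems, and Section~\ref{sec:examples} applies them to particular families of sensors.

\section{Preliminary Results and Lemmata}\label{sec:prelim}

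Throughout, $K_1$ is a compact subset of a Banach space $Y$, $K_2$ is a compact subset of a Euclidean space, $V\subset C(K_1)$ is compact, and $G:V\to C(K_2)$ is continuous. These sets are nonempty. We write $\|\cdot\|$ for the supremum norm of a function and $|\cdot|$ for the maximum norm of a vector. The activation $a$ is a continuous Tauber--Wiener function, as in the proof in \cite{ZLS}. Equivalently, it is continuous and not a polynomial \cite{LLPS}.

A \emph{layout} is a point $y=(y_1,\dots,y_N)\in K_1^N$, and $u(y)=(u(y_1),\dots,u(y_N))^\intercal$ is the vector of samples. A \emph{projection net} is a map $\cN:K_1^N\to\R^{C\times N}$ whose entries are finite linear combinations of neurons $a(\ell(y)+b)$, with $\ell$ a continuous linear functional on $Y^N$. The nonlinear nets and the construction net of \cite{ZLS} together form a \emph{decoder}
\[
D(w)(x)=\sum_{k=1}^K a(W_x^k\cdot x+b_x^k)\,(c^k)^\intercal a(W^kw+b^k),\qquad w\in\R^C,\ x\in K_2,
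\]
where $W^k\in\R^{I\times C}$ and $b^k,c^k\in\R^I$. A \emph{BelNet} of \emph{latent dimension} $C$ is a map
\[
\cB(u,y)=D\big(\cN(y)u(y)\big)\in C(K_2).
\]
This is the network in the main theorem of \cite{ZLS}.

\begin{lemma}\label{lem:dense}
For compact $S\subset K_1^N$, projection nets are dense in $C(S;\R^{C\times N})$. For compact $B\subset\R^C$, decoders are dense in $C(B\times K_2)$.
\end{lemma}

\begin{proof}
By \cite{LLPS}, networks with one hidden layer are dense in the continuous functions on every compact subset of a Euclidean space. The span of the functions $e^{\ell(y)}$ is dense in $C(S)$ by the Hahn--Banach and Stone--Weierstrass theorems. Approximating the exponential on an interval by a network gives the first claim. For the second, sums of products $f(w)g(x)$ are dense in $C(B\times K_2)$. Approximate each factor by a network and expand in the neurons that depend on $x$.
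\end{proof}

\begin{definition}
Let $m,N\ge1$. A bilinear map $\Gamma:\R^m\times\R^N\to\R^k$ is \emph{nonsingular} if $\Gamma(\theta,v)=0$ implies $\theta=0$ or $v=0$. A continuous map $f:\mathbb S^{m-1}\times\mathbb S^{N-1}\to\R^k\setminus\{0\}$ is \emph{biskew} if it is odd in each variable. Let $\beta(m,N)$ and $\sigma(m,N)$ be the least $k$ for which a nonsingular bilinear map, respectively a biskew map, exists. The \emph{Hopf--Stiefel number} $m\circ N$ is the least $k$ with $(x_1+x_2)^k=0$ in $\mathbb F_2[x_1,x_2]/(x_1^m,x_2^N)$.
\end{definition}

Put $b_r=r(\lceil m/r\rceil+\lceil N/r\rceil-1)$. The next lemma is classical; see also \cite[Chapter 12]{Sha}.

\begin{lemma}[Hopf \cite{Hopf}, Plagne \cite{Pla}]\label{lem:hopf}
We have $m\circ N=\min_{j\ge0}b_{2^j}$ and
\[
\max(m,N)\le m\circ N\le\sigma(m,N)\le\beta(m,N)\le\min(b_1,b_2,b_4,b_8).
\]
\end{lemma}

The last inequality comes from multiplying polynomials with real, complex, quaternion or octonion coefficients. In particular, $b_1=m+N-1$ is realized by the convolution $\Gamma(\theta,v)=\theta*v$.

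The bound $m\circ N$ can fall far below $m+N$, so we also need the following consequence of the cobordism obstruction of Astey \cite{Astey} and Davis \cite{Davis}. We claim no novelty for it, but include a proof of the form we use. The substitution in Step 2 is modelled on Drinfeld's level structures \cite{Dri}.

\begin{lemma}[after Astey and Davis]\label{lem:davis}
For all $m,N\ge1$, $\sigma(m,N)>m+N-6\log_2(m+N)$.
\end{lemma}

\begin{proof}
The case $m=N=1$ is trivial. Otherwise put
\[
p=\lfloor m/2\rfloor,\quad q=\lfloor N/2\rfloor,\quad n=\lceil\sigma(m,N)/2\rceil,\quad s=\lfloor\log_2(p+q)\rfloor .
\]
It suffices to show that
\begin{equation}\label{eq:goal}
n\ge p+q-1-3s.
\end{equation}
Indeed, then $\sigma(m,N)\ge2n-1\ge m+N-5-6s$, and $s\le\log_2(m+N)-1$. Since $n\ge\max(p,q)$, inequality \eqref{eq:goal} holds if $\min(p,q)\le s$. Assume from now on that $p,q>s$.

\emph{Step 1: an Euler class.} Let $L_1,L_2$ be the tautological line bundles on $\CP^{p-1}\times\CP^{q-1}$, and let $x_1,x_2$ be their Euler classes in complex cobordism. The cobordism ring of this space is $MU^*[x_1,x_2]/(x_1^p,x_2^q)$, which is concentrated in even degrees. Write $[2](X)$ for the doubling series of the formal group law of $MU$. The maps
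\[
\RP^{2p-1}\times\RP^{2q-1}\xrightarrow{\ \pi_2\ }\RP^{2p-1}\times\CP^{q-1}\xrightarrow{\ \pi_1\ }\CP^{p-1}\times\CP^{q-1}
\]
are the circle bundles of $L_2^{\otimes2}$ and $L_1^{\otimes2}$. By the Gysin sequence, $\pi_1^*$ is onto in even degrees with kernel generated by $[2](x_1)$, and the kernel of $\pi_2^*$ is generated by $[2](x_2)$. So the kernel of $\pi_2^*\pi_1^*$ is generated by these two classes.

The bundle $L_1\otimes\overline{L_2}$ pulls back to the complexified tensor product of the two real tautological bundles. A biskew map, restricted to $\mathbb S^{2p-1}\times\mathbb S^{2q-1}$ and viewed as a map into $\mathbb C^n$, is a nowhere vanishing section of the sum of $n$ copies of this pullback. The Euler class of $L_1\otimes\overline{L_2}$ is the formal difference of $x_1$ and $x_2$, which is a unit times $x_1-x_2$. Hence
\begin{equation}\label{eq:euler}
(x_1-x_2)^n\in\big([2](x_1),[2](x_2)\big)\quad\text{in }MU^*[x_1,x_2]/(x_1^p,x_2^q).
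\end{equation}

\emph{Step 2: a specialization.} The formal group law of $MU$ is universal \cite{Qui}. Thus \eqref{eq:euler} also holds over $\Z[t]$, for the formal group law of the Weierstrass equation with $a_1=t$, $a_3=1$ and $a_2=a_4=a_6=0$. For this law \cite[IV.1]{Sil},
\[
\lambda(t,X):=[2](X)/X=2-tX-7X^3+O(X^4)\in\Z[t][[X]].
\]
The derivative $[2]'(X)$ is divisible by $2$, as it is for every formal group law \cite[IV.4]{Sil}. Write $O_j$ for terms of degree at least $j$ in $x_1,x_2$. Then
\[
\frac{\lambda(t,x_1)-\lambda(t,x_2)}{x_1-x_2}=-t-7(x_1^2+x_1x_2+x_2^2)+O_3 .
\]
Fixed point iteration in the $(x_1,x_2)$-adic topology gives a zero $t_*=-7(x_1^2+x_1x_2+x_2^2)+O_3$ of this expression in $\Z[[x_1,x_2]]$. Set
\[
\Lambda=\lambda(t_*,x_1)=\lambda(t_*,x_2)=2+7x_1x_2(x_1+x_2)+O_4 .
\]
We have $\Lambda=2$ when $x_1=0$ or $x_2=0$. When $x_1=x_2$, the equation for $t_*$ reads $\partial_X\lambda(t_*,x_1)=0$, so there $\Lambda=[2]'(x_1)|_{t=t_*}$ is divisible by $2$. Modulo $2$, the series $\Lambda$ is therefore divisible by the three distinct primes $x_1$, $x_2$, $x_1-x_2$ of $\mathbb F_2[[x_1,x_2]]$. Comparing terms of degree at most three, we obtain
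\[
\Lambda=2\mu_0-\Delta\mu_1,\qquad \Delta=x_1x_2(x_1-x_2),
\]
with $\mu_0,\mu_1\in\Z[[x_1,x_2]]$ both having constant term $1$.

\emph{Step 3: divisibility.} Let $A=\Z[x_1,x_2]/(x_1^p,x_2^q)$ and $\mu=\mu_1/\mu_0\in A$. Substituting $t=t_*$ in \eqref{eq:euler} gives $(x_1-x_2)^n=(2-\Delta\mu)H$ for some $H\in A$. Since $\Delta$ is nilpotent, in $A\otimes\mathbb Q$ we have the finite sum
\[
H=\sum_{j\ge0}T_j\mu^j,\qquad T_j=2^{-j-1}(x_1x_2)^j(x_1-x_2)^{n+j}.
\]
If $T_0,\dots,T_{j-1}\in A$, then $\sum_{l\ge j}T_l\mu^l\in A$, and the homogeneous part of this sum of degree $n+3j$ is $T_j$. By induction, every $T_j$ lies in $A$.

Suppose \eqref{eq:goal} fails, so that $n+s\le(p-1-s)+(q-1-s)$. Choose $i$ with $0\le i\le p-1-s$ and $0\le n+s-i\le q-1-s$. The monomial $x_1^{s+i}x_2^{n+2s-i}$ is nonzero in $A$, so $T_s\in A$ implies that $2^{s+1}$ divides $\binom{n+s}{i}$. By Kummer's theorem, a prime power dividing this coefficient is at most $n+s$. But $n+s<p+q<2^{s+1}$, a contradiction.
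\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Approximation on a prescribed set of layouts}

Fix a nonempty compact set $S\subset K_1^N$. Sensors may cluster or coincide.

\begin{definition}
For pairs in $V\times S$, write $(u,y)\sim(u',y')$ if $u(y)=u'(y')$ and either $y=y'$ or this common vector is zero. A \emph{tolerance} is a continuous function $\tau:V\times S\to(0,\infty)$. It is \emph{admissible} if
\[
\|G(u)-G(u')\|<\tau(u,y)+\tau(u',y')\qquad\text{whenever }(u,y)\sim(u',y').
\]
\end{definition}

We first describe what a decoder can recover from a given encoding. The proof is the standard selection argument by a partition of unity.

\begin{lemma}\label{lem:decode}
Let $X$ be a compact metric space, and let $E:X\to\R^C$, $g:X\to C(K_2)$ and $\tau:X\to(0,\infty)$ be continuous. Suppose that $E(\xi)=E(\xi')$ implies $\|g(\xi)-g(\xi')\|<\tau(\xi)+\tau(\xi')$. Then there are a decoder $D$ and $\gamma>0$ such that
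\[
\|g(\xi)-D(w)\|<\tau(\xi)\qquad\text{whenever }\xi\in X\text{ and }|w-E(\xi)|\le\gamma .
\]
\end{lemma}

\begin{proof}
Let $B=E(X)$ and $(w,x)\in B\times K_2$. The fibre $E^{-1}(w)$ is compact, so the hypothesis provides a number $c$ with
\[
\max_{E(\xi)=w}\big(g(\xi)(x)-\tau(\xi)\big)<c<\min_{E(\xi)=w}\big(g(\xi)(x)+\tau(\xi)\big).
\]
The set $\{(E(\xi),x'):|g(\xi)(x')-c|\ge\tau(\xi)\}$ is compact and misses $(w,x)$. Its complement $U$ in $B\times K_2$ is thus an open neighbourhood of $(w,x)$, and $|g(\xi)(x')-c|<\tau(\xi)$ whenever $(E(\xi),x')\in U$.

Cover $B\times K_2$ by finitely many such sets and combine their constants with a subordinate partition of unity. By convexity, the resulting $F\in C(B\times K_2)$ satisfies
\[
\tau(\xi)-|g(\xi)(x)-F(E(\xi),x)|>0\qquad\text{on }X\times K_2 .
\]
By compactness the left side is at least some $3\delta>0$. Lemma~\ref{lem:dense} gives a decoder $D$ within $\delta$ of $F$ on $B\times K_2$. As $D$ is uniformly continuous on bounded sets, there is $\gamma>0$ such that $|w-E(\xi)|\le\gamma$ implies $\|D(w)-D(E(\xi))\|\le\delta$. The total error is at most $\tau(\xi)-\delta$.
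\end{proof}

The next lemma replaces the transfer to a fixed grid in \cite{ZLS}.

\begin{lemma}\label{lem:encode}
Let $\varphi:S\to\R^m$ be continuous and let $\Gamma:\R^m\times\R^N\to\R^k$ be a nonsingular bilinear map. Define $P:S\to\R^{(N+k)\times N}$ by
\begin{equation}\label{eq:P}
P(y)v=\big(v,\ \Gamma(\varphi(y),v)\big).
\end{equation}
If $P(y)v=P(y')v'$, then $v=v'$, and either $v=0$ or $\varphi(y)=\varphi(y')$.
\end{lemma}

\begin{proof}
The first block gives $v=v'$. The second then gives $\Gamma(\varphi(y)-\varphi(y'),v)=0$.
\end{proof}

\begin{theorem}[\textbf{Sharp Universal Approximation Theorem for BelNet}]\label{thm:main}
Let $S\subset K_1^N$ be compact and let $\tau$ be a tolerance. There is a BelNet $\cB$ with
\begin{equation}\label{eq:main}
\|G(u)-\cB(u,y)\|<\tau(u,y)\qquad\text{for all }u\in V,\ y\in S
\end{equation}
if and only if $\tau$ is admissible. In that case the following hold.
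\begin{enumerate}
\item If $S$ has a continuous injection into $\R^m$, one can take $C=N+\beta(m,N)\le2N+m-1$.
\item If $Y=\R^d$, one can take $C=(d+2)N-1$. If moreover $a$ is injective on some interval, a single projection net with $Nd+1$ distinct neurons serves for all $V$, $G$, $S$ and $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $(u,y)\sim(u',y')$, then $\cN(y)u(y)=\cN(y')u'(y')$, so every BelNet has the same output on the two pairs. By the triangle inequality, \eqref{eq:main} implies admissibility.

Conversely, let $\tau$ be admissible. Let $\mathcal Z$ be the compact set of all $((u,y),(u',y'))$ with
\[
u(y)=u'(y')\qquad\text{and}\qquad\|G(u)-G(u')\|\ge\tau(u,y)+\tau(u',y').
\]
On $\mathcal Z$, admissibility forces $y\ne y'$ and $u(y)\ne0$. Near each point of $\mathcal Z$ some continuous linear functional separates $y$ from $y'$. Finitely many of these give a continuous $\varphi:S\to\R^m$, for some $m\ge1$, with $\varphi(y)\ne\varphi(y')$ throughout $\mathcal Z$. In case 1, take the given injection as $\varphi$.

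Define $P$ by \eqref{eq:P} with $k=\beta(m,N)$, and let $E(u,y)=P(y)u(y)$. By Lemma~\ref{lem:encode}, two pairs with the same value of $E$ have the same samples and do not form a point of $\mathcal Z$. Hence Lemma~\ref{lem:decode} applies with $X=V\times S$ and $g(u,y)=G(u)$, and yields $D$ and $\gamma$. Since $V$ is bounded, Lemma~\ref{lem:dense} gives a projection net with $|\cN(y)u(y)-P(y)u(y)|\le\gamma$ on $V\times S$. This proves \eqref{eq:main} and statement 1.

If $Y=\R^d$, use the same argument with $m=Nd$, $\varphi(y)=y$ and $\Gamma$ the convolution. If $a$ is injective on an interval, choose $\alpha>0$ and $b$ such that $\alpha y_{j,i}+b$ lies in that interval for every coordinate $y_{j,i}$ of every $y\in K_1^N$. Then $\varphi(y)=(a(\alpha y_{j,i}+b))_{j,i}$ is injective as well. With this choice every entry of $P(y)$ is $0$, $1$ or a component of $\varphi(y)$. The constant $1$ takes one further neuron, so $P$ is itself a projection net.
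\end{proof}

To state the best uniform error, define
\begin{align*}
\rho(y)&=\tfrac12\max\{\|G(u)-G(u')\|:\ u,u'\in V,\ u(y)=u'(y)\},\\
\zeta(S)&=\tfrac12\diam\{G(u):\ u\in V,\ u(y)=0\text{ for some }y\in S\},
\end{align*}
where $\diam\emptyset=0$. The number $\rho(y)$ is the radius of information. No method that uses only $y$ and $u(y)$ has a smaller worst-case error at the layout $y$.

\begin{corollary}\label{cor:exact}
Let $\cE(S)=\max\{\sup_{y\in S}\rho(y),\,\zeta(S)\}$. Some BelNet has error less than $\epsilon$ on $V\times S$ if and only if $\epsilon>\cE(S)$. In particular,
\[
\inf_{\cB}\ \max_{u\in V,\,y\in S}\|G(u)-\cB(u,y)\|=\cE(S).
\]
\end{corollary}

\begin{proof}
The relation $\sim$ is closed, and the maximum of $\|G(u)-G(u')\|$ over related pairs is $2\cE(S)$. So the constant tolerance $\epsilon$ is admissible exactly when $\epsilon>\cE(S)$.
\end{proof}

Let $h(y)=\max_{z\in K_1}\min_j\|z-y_j\|_Y$ be the fill distance, a continuous function of $y$. Since $V$ is compact, its members have a common modulus of continuity $\omega$. We take $\omega$ continuous and nondecreasing, with $\omega(0)=0$.

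\begin{corollary}\label{cor:fill}
Let $\epsilon>0$.
\begin{enumerate}
\item There are $h_0>0$, $C$ and a decoder $D$, all independent of $N$, with the following property. For every $N$ there is a projection net such that $\|G(u)-D(\cN(y)u(y))\|<\epsilon$ for all $u\in V$ and all $y\in K_1^N$ with $h(y)\le h_0$.
\item If $G$ is $L$-Lipschitz, then for every $N$ one BelNet satisfies
\[
\|G(u)-\cB(u,y)\|<L\,\omega(h(y))+\epsilon\qquad\text{for all }u\in V\text{ and all }y\in K_1^N .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Comparing each point of $K_1$ with its nearest sensor shows that
\begin{equation}\label{eq:fill}
(u,y)\sim(u',y')\quad\Longrightarrow\quad\|u-u'\|\le\omega(h(y))+\omega(h(y')).
\end{equation}
Hence the tolerance in statement 2 is admissible, and Theorem~\ref{thm:main} applies.

For statement 1 we follow the fixed grid strategy of \cite{ZLS}, with Shepard weights \cite{She}. By \eqref{eq:fill} and the uniform continuity of $G$, there are $C$ and $z\in K_1^C$ such that $u(z)=u'(z)$ implies $\|G(u)-G(u')\|<2\epsilon$. Lemma~\ref{lem:decode}, with $X=V$, $E(u)=u(z)$, $g=G$ and $\tau=\epsilon$, gives $D$ and $\gamma$. Choose $h_0>0$ with $\omega(2h_0)\le\gamma/2$. On the compact set $\{y:h(y)\le h_0\}$ put
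\[
P_{ij}(y)=\frac{(2h_0-\|z_i-y_j\|_Y)_+}{\sum_l(2h_0-\|z_i-y_l\|_Y)_+}.
\]
The denominators are at least $h_0$, so $P$ is continuous. Each entry of $P(y)u(y)$ is an average of values of $u$ at points within $2h_0$ of the corresponding $z_i$, so $|P(y)u(y)-u(z)|\le\gamma/2$. Approximating $P$ by Lemma~\ref{lem:dense} gives $|\cN(y)u(y)-u(z)|\le\gamma$, as required.
\end{proof}

\begin{remark}
Statement 1 gives the approximation asserted in \cite{ZLS} on the set of all sufficiently dense layouts. Statement 2 can be optimal at every layout simultaneously. Let $K_2=K_1\subset\R^d$, let $G$ be the identity, and let $V$ consist of the $1$-Lipschitz functions bounded by $\diam K_1$. The inputs $\pm\operatorname{dist}(\cdot,\{y_1,\dots,y_N\})$ have the same samples, so $\rho(y)\ge h(y)$ for every $y$.
\end{remark}

\subsection{The minimal latent dimension}

\begin{definition}
Let $m\ge1$ and $\Theta=[-1,1]^m$. An \emph{$m$-parameter family} is a set $S=\psi(\Theta)$, where $\psi:\Theta\to K_1^N$ is continuous and injective and the sets $Q_j=\{y_j:y\in S\}$ are pairwise disjoint. Let $C_*(S)$ be the least $C$ such that, for all $V$, $K_2$, $G$ and every admissible $\tau$, some BelNet of latent dimension $C$ satisfies \eqref{eq:main}.
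\end{definition}

A network is asked to output $G(u)$, which does not depend on the layout. It is therefore not evident that the latent vector has to record the layout at all. The next lemma constructs inputs that force it to do so. It uses the fact that a coincidence $P(\theta)v=P(\theta')v'$ persists when both sample vectors are scaled. Small inputs then test the samples, and inputs of larger amplitudes test the sensor locations.

\begin{lemma}\label{lem:hard}
Let $S$ be an $m$-parameter family and $z=\psi(0)$. Let $K_2=\{1,\dots,N\}$, identify $C(K_2)$ with $\R^N$, and put $G(u)=u(z)$. There are a compact $V\subset C(K_1)$ with $\cE(S)=0$ and a number $\eta>0$ with the following property. If maps $P:\Theta\to\R^{C\times N}$ and $D:\R^C\to\R^N$ satisfy
\begin{equation}\label{eq:good}
\big|G(u)-D\big(P(\theta)u(\psi(\theta))\big)\big|<\eta\qquad\text{for all }u\in V,\ \theta\in\Theta,
\end{equation}
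then
\begin{itemize}
\item[(a)] $P(\theta)+P(-\theta)$ is injective for every $\theta\in\Theta$;
\item[(b)] for $\theta\in\partial\Theta$, the equation $P(\theta)v=P(-\theta)v'$ implies $v=v'=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $e_j\in C(K_1)$ equal to $1$ on $Q_j$ and to $0$ on the other $Q_l$. We claim that there are $g_1,\dots,g_J\in C(K_1)$, vanishing at $z_1,\dots,z_N$ and bounded by $1$ in absolute value on $\bigcup_jQ_j$, such that
\begin{equation}\label{eq:kappa}
\kappa:=\min_{\theta\in\partial\Theta}\ \max_{i}\ \big|g_i(\psi(\theta))-g_i(\psi(-\theta))\big|>0 .
\end{equation}
For $\theta\in\partial\Theta$ the layouts $\psi(\theta)$ and $\psi(-\theta)$ differ, so some continuous function has different sample vectors on them. By compactness, finitely many functions suffice for all such $\theta$. Subtracting $\sum_jg_i(z_j)e_j$ from $g_i$ leaves the differences in \eqref{eq:kappa} unchanged, and rescaling gives the bound. This proves the claim. Note that $\kappa\le2$.

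Put $R=4J+2$, $T=[-R,R]^N$ and $\eta=\kappa/(4J+5)$. Define
\[
\chi_i(t)=\Big(1-\tfrac12\big||t|-4i\big|\Big)_+,\qquad
u_t=\sum_{j=1}^Nt_je_j+\sum_{i=1}^J\chi_i(t)g_i,\qquad V=\{u_t:t\in T\}.
\]
Then $V$ is compact and $G(u_t)=t$. The samples of $u_t$ at $\psi(\theta)$ are
\[
\Phi_\theta(t)=t+\sum_{i=1}^J\chi_i(t)\,g_i(\psi(\theta)).
\]
As functions of $|t|$, the $\chi_i$ have slopes at most $1/2$ in absolute value, and their supports $[4i-2,4i+2]$ have disjoint interiors. Hence $\sum_i|\chi_i(t)-\chi_i(t')|\le\frac12|t-t'|$, and $\Phi_\theta-\mathrm{id}$ is $\frac12$-Lipschitz on $\R^N$. By the contraction principle, $\Phi_\theta$ is a homeomorphism of $\R^N$, and it is $\frac32$-Lipschitz. It is the identity where $|t|\le2$ or $|t|\ge R$, so it maps $T$ onto $T$. Injectivity gives $\rho=0$ on $S$. Since $\Phi_\theta(t)=0$ only for $t=0$, also $\zeta(S)=0$. Thus $\cE(S)=0$.

Now assume \eqref{eq:good}, and suppose that $P(\theta)v=P(\theta')v'$ with $|v'|\le|v|=1$. For $0\le\lambda\le R$ set
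\[
t_\lambda=\Phi_\theta^{-1}(\lambda v)\in T,\qquad t'_\lambda=\Phi_{\theta'}^{-1}(\lambda v')\in T.
\]
The input $u_{t_\lambda}$ sampled at $\psi(\theta)$ and the input $u_{t'_\lambda}$ sampled at $\psi(\theta')$ have the same latent vector. By \eqref{eq:good}, $|t_\lambda-t'_\lambda|<2\eta$. At $\lambda=2$ we have $t_\lambda=2v$ and $t'_\lambda=2v'$, so
\begin{equation}\label{eq:v}
|v-v'|<\eta .
\end{equation}
Fix $i$. Since $|t_0|=0$ and $|t_R|=R$, there is $\lambda$ with $|t_\lambda|=4i$. At $t_\lambda$ we then have $\chi_i=1$, and the other $\chi_l$ vanish. Therefore
\[
g_i(\psi(\theta))-g_i(\psi(\theta'))=\Phi_\theta(t_\lambda)-\Phi_{\theta'}(t_\lambda)
=\lambda(v-v')+\Phi_{\theta'}(t'_\lambda)-\Phi_{\theta'}(t_\lambda),
\]
and so
\begin{equation}\label{eq:g}
\big|g_i(\psi(\theta))-g_i(\psi(\theta'))\big|<R\eta+3\eta=\kappa\qquad\text{for every }i .
\end{equation}

If (a) failed, we could take $\theta'=-\theta$ and $v'=-v$, and \eqref{eq:v} would give $2<\eta$, which is false. If (b) failed, then after scaling and possibly exchanging $\theta$ with $-\theta$, we could apply \eqref{eq:g} with $\theta'=-\theta\in\partial\Theta$. This contradicts \eqref{eq:kappa}.
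\end{proof}

\begin{lemma}\label{lem:top}
If a continuous $P:\Theta\to\R^{C\times N}$ satisfies (a) and (b), then $C\ge N+\sigma(m,N)$.
\end{lemma}

\begin{proof}
The matrix $M(\theta)=P(\theta)+P(-\theta)$ is even in $\theta$ and has rank $N$ by (a). The spaces $\R^C/\operatorname{range}M(\theta)$ thus form a vector bundle of rank $C-N$ over $\Theta/\{\pm1\}$. This base is compact Hausdorff and contracts radially to a point, so the bundle is trivial. Hence there is a continuous $\Pi:\Theta\to\R^{(C-N)\times C}$ with $\Pi(-\theta)=\Pi(\theta)$ and $\ker\Pi(\theta)=\operatorname{range}M(\theta)$. Define
\[
f(\theta,v)=\Pi(\theta)\big(P(\theta)-P(-\theta)\big)v,\qquad\theta\in\partial\Theta,\ v\in\mathbb S^{N-1}.
\]
This map is continuous and odd in each variable. If $f(\theta,v)=0$, then $(P(\theta)-P(-\theta))v=M(\theta)w$ for some $w\in\R^N$, that is,
\[
P(\theta)(v-w)=P(-\theta)(v+w).
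\]
By (b) this gives $v=0$, which is impossible. Identifying $\partial\Theta$ radially with $\mathbb S^{m-1}$, we see that $f$ is a biskew map into $\R^{C-N}\setminus\{0\}$.
\end{proof}

\begin{theorem}[\textbf{Minimal Latent Dimension of BelNet}]\label{thm:latent}
Every $m$-parameter family $S$ of layouts of $N$ sensors satisfies
\begin{equation}\label{eq:sandwich}
N+\sigma(m,N)\le C_*(S)\le N+\beta(m,N).
\end{equation}
Consequently:
\begin{enumerate}
\item In all cases, $2N+m-6\log_2(m+N)<C_*(S)\le2N+m-1$.
\item If $\binom{m+N-2}{N-1}$ is odd, then $C_*(S)=2N+m-1$.
\item If $\min(m,N)\le8$, then
\[
C_*(S)=N+\min_{r\in\{1,2,4,8\}}r\big(\lceil m/r\rceil+\lceil N/r\rceil-1\big).
\]
\end{enumerate}
The lower bound holds in the following stronger form. There are a compact $V$, a linear operator $G$ of norm one with $\cE(S)=0$, and $\eta>0$, such that every model $D(P(y)u(y))$ with $P$ continuous, $D$ arbitrary and $C<N+\sigma(m,N)$ has error at least $\eta$ at some point of $V\times S$.
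\end{theorem}

\begin{proof}
The upper bound in \eqref{eq:sandwich} is Theorem~\ref{thm:main} with the injection $\psi^{-1}$. Lemmata~\ref{lem:hard} and~\ref{lem:top}, applied to $P\circ\psi$, prove the last assertion. Since $\cE(S)=0$, the constant tolerance $\eta$ is admissible, and the lower bound in \eqref{eq:sandwich} follows.

Statement 1 now follows from Lemmata~\ref{lem:hopf} and~\ref{lem:davis}. Under the hypothesis of statement 2, $(x_1+x_2)^{m+N-2}=x_1^{m-1}x_2^{N-1}\ne0$ in $\mathbb F_2[x_1,x_2]/(x_1^m,x_2^N)$, so $m\circ N=b_1$. Under the hypothesis of statement 3, $b_r=r\lceil\max(m,N)/r\rceil\ge b_8$ for every power of two $r\ge8$, so $m\circ N=\min(b_1,b_2,b_4,b_8)$. In both cases Lemma~\ref{lem:hopf} gives $\sigma(m,N)=\beta(m,N)=m\circ N$.
\end{proof}

\begin{remark}
A logarithmic term is necessary in statement 1. For $m=2^{4j}$ and $N=8j+1$, the Hurwitz--Radon construction \cite{Sha} gives $\beta(m,N)=m$. Then $C_*(S)=N+m=2N+m-(2\log_2m+1)$.
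\end{remark}

\begin{remark}
The number $C_*(S)$ is a worst case over input sets and operators. If $V$, $G$ and $\epsilon$ are fixed and the sensors are dense enough, Corollary~\ref{cor:fill} gives a latent dimension that does not grow with $N$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Sensors that move independently}

Let $K_1\subset\R^d$ contain disjoint cubes $Q_j=z_j+r[-1,1]^d$, and let $S=Q_1\times\dots\times Q_N$. This idealizes the randomized sensors in the experiments of \cite{ZLS}. Here $m=Nd$, so
\[
(d+2)N-6\log_2\big((d+1)N\big)<C_*(S)\le(d+2)N-1 .
\]
In Lemma~\ref{lem:hard} we can take $J=d$ and $g_i(z_j+r\vartheta)=\vartheta_i$, extended continuously to $K_1$. Then $\kappa=2$, the samples are bounded by $4d+2$, and the unavoidable error is at least $\eta=2/(4d+5)$. These constants do not depend on $N$ or $r$.

By Kummer's theorem, statement 2 of Theorem~\ref{thm:latent} applies when the binary expansions of $N-1$ and $Nd-1$ have no digit $1$ in the same position. This happens for infinitely many $N$ in each dimension $d\ge2$:
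\begin{itemize}
\item For even $d$, take $N=2^k+1$ with $2^k\ge d$. Then $Nd-1=d\,2^k+(d-1)$ has the digit $0$ in position $k$.
\item For odd $d\ge3$, take $N=1+(d-1)(2^k-1)/d$ with $2^k\equiv1\pmod d$. Then $N-1<2^k$ and $Nd-1=(d-1)2^k$.
\end{itemize}
So the dimension $(d+2)N-1$ in Theorem~\ref{thm:main} cannot in general be lowered even by one. For nine sensors in the plane, $C_*(S)=35$.

\subsection{A rigid array of sensors}

For one fixed layout, $C=N$ suffices, with $P$ the identity matrix. Suppose instead that an array of $N$ distinct sensors can slide a short distance along a line. Then $m=1$, and Theorem~\ref{thm:latent} gives $C_*(S)=2N$. For small translations in a plane, $m=2$ and $C_*(S)=N+2\lceil N/2\rceil$. Small rigid motions in three dimensions have at most six parameters, so the exact formula covers them too.

\subsection{Inputs that vanish at every sensor}

If all inputs are positive, as permeability fields are, then $\zeta(S)=0$. If $V=-V$ and $G$ is odd, then $u(y)=0$ implies $\|G(u)\|\le\rho(y)$, so $\zeta(S)\le\sup_S\rho$. In both cases BelNet comes arbitrarily close to the best error of any method.

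In general the term $\zeta(S)$ is needed. Take $N=1$, $S=K_1=[0,1]$ and $V=\{u_1,u_2\}$ with $u_1(y)=y$ and $u_2(y)=y-1$. One sample and its location identify the input, so $\rho=0$. Yet $u_1(0)=u_2(1)=0$, and every BelNet has error at least $\frac12\|G(u_1)-G(u_2)\|$.

This obstruction and the extra latent coordinates both come from linearity in the samples. If the architecture is given a bias that depends on the layout, the latent vector can be $(u(y),\varphi(y))$ with $\varphi:S\to\R^m$ injective. Lemmata~\ref{lem:dense} and~\ref{lem:decode} then give every error above $\sup_S\rho$ with $N+m$ coordinates.

\section{Conclusion}

We have determined which tolerances BelNet can meet on any compact set of sensor layouts, and shown that an explicit projection net of latent dimension $(d+2)N-1$ suffices in $\R^d$. This dimension is optimal up to an additive logarithm, and it is exactly optimal for infinitely many $N$ when $d\ge2$.

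We have not found $C_*(S)$ exactly for every pair $(m,N)$. For $m=N\notin\{1,2,4,8\}$, the number $\sigma(N,N)-1$ is the immersion dimension of $\RP^{N-1}$ \cite{AGJ}, so evaluating the lower bound in \eqref{eq:sandwich} includes the classical immersion problem for real projective spaces. Like \cite{ZLS}, we give no bound on the decoder widths $I$ and $K$, and we make no claim about conditioning or training.

\end{document}
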